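# A Short Soundness Proof for Zhang's Do-Calculus on Partial Ancestral Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang (2007) extended Pearl's do-calculus to the case where the causal structure, a directed acyclic graph with latent variables but no selection bias, is known only through its partial ancestral graph (PAG). We give a short proof that this calculus is sound. We perform Pearl's edge deletions on a graph that records inducing walks, and show that a shortest open walk in that graph is possibly m-connecting in the manipulated PAG. The only results we assume are Pearl's rules and the basic facts needed to define a PAG. The same argument proves Zhang's calculus for maximal ancestral graphs.

## 1 INTRODUCTION

Predicting the effect of an intervention from observational data requires some knowledge of causal structure. The do-calculus of Pearl (1995) takes that knowledge in the form of a directed acyclic graph (DAG). Conditional independence relations among the observed variables determine much less, at best a partial ancestral graph (PAG). Zhang (2007, Theorem 2) showed that three rules resembling Pearl's can be read off the PAG itself.

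The original proof passes through maximal ancestral graphs (MAGs). It first relates visible edges to inducing paths. It then shows that a manipulated MAG is Markov equivalent to a supergraph of the MAG of the manipulated DAG. Finally it carries paths from the manipulated MAG to the manipulated PAG. The first two steps contain most of the work, and are proved in Zhang (2006, 2008). Later, Jaber et al. (2022) gave a stronger calculus that is complete. Chen and Mooij (2026) treated selection bias, using PAGs closed under the orientation rules of the FCI algorithm. We do not reprove these extensions.

Here we prove Zhang's theorem in full by a direct route. We use an auxiliary graph in which a directed and a bi-directed edge may join the same pair of vertices. Confounding is explicit in this graph, so manipulation is mere deletion of edges. One shortening argument then produces the required path, and also yields what we need to know about visible edges and circle marks. We do not compare the equivalence classes of manipulated graphs, and we use no graphical characterization of Markov equivalence and no orientation rules.

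Several ingredients are old. The auxiliary graph is a variant, with parallel edges, of the inducing path graph (Verma and Pearl 1990, Spirtes et al. 2000). Joining inducing paths at a collider is a standard device in the theory of ancestral graphs (Richardson and Spirtes 2002). The closest earlier technique we know is the use of inducing Z-trails by van der Zander et al. (2019) for covariate adjustment in MAGs. Lemma 1 below is folklore, Lemma 3 is the usual latent projection argument, and Lemma 5 extends Lemma 1 of Zhang (2007). All are proved here.

Section 2 fixes terminology. Section 3 studies the auxiliary graph, and Section 4 proves the theorem. Section 5 gives examples, and Section 6 concludes.

## 2 PRELIMINARIES

### 2.1 PEARL'S RULES

Throughout, $\mathcal G$ is a finite causal DAG over observed variables $\mathbf O$ and latent variables $\mathbf L$. There are no selection variables. An edge is *into* a vertex if it has an arrowhead there, and *out of* it if it has a tail there. We write $\mathrm{An}_{\mathcal H}(\mathbf C)$ for the ancestors of $\mathbf C$ in a graph $\mathcal H$, including $\mathbf C$ itself.

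For disjoint $\mathbf D,\mathbf U\subseteq\mathbf O$, the graph $\mathcal G_{\underline{\mathbf D}\overline{\mathbf U}}$ is obtained by deleting the edges out of $\mathbf D$ and the edges into $\mathbf U$. Empty subscripts are omitted. For disjoint $\mathbf X,\mathbf Y,\mathbf Z,\mathbf W\subseteq\mathbf O$, consider the identities

$$P(\mathbf Y\mid do(\mathbf X),\mathbf Z,\mathbf W)=P(\mathbf Y\mid do(\mathbf X),\mathbf W),\tag{R1}$$

$$P(\mathbf Y\mid do(\mathbf X),do(\mathbf Z),\mathbf W)=P(\mathbf Y\mid do(\mathbf X),\mathbf Z,\mathbf W),\tag{R2}$$

$$P(\mathbf Y\mid do(\mathbf X),do(\mathbf Z),\mathbf W)=P(\mathbf Y\mid do(\mathbf X),\mathbf W).\tag{R3}$$

As usual, interventions are defined by the truncated factorization, and the identities are asserted where the conditional probabilities are well defined.

**Proposition 1 (Pearl 1995).** *Let $\mathbf Z_{\mathcal G}=\mathbf Z\setminus\mathrm{An}_{\mathcal G_{\overline{\mathbf X}}}(\mathbf W)$. If $\mathbf X\cup\mathbf W$ d-separates $\mathbf Y$ and $\mathbf Z$ in $\mathcal G_{\overline{\mathbf X}}$, in $\mathcal G_{\underline{\mathbf Z}\overline{\mathbf X}}$, or in $\mathcal G_{\overline{\mathbf X\cup\mathbf Z_{\mathcal G}}}$, then (R1), (R2), or (R3) holds, respectively.*

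### 2.2 WALKS, MAGs AND PAGs

Consider graphs with directed and bi-directed edges, allowing parallel edges and bi-directed loops. A *walk* has at least one edge and may repeat vertices and edges. A *path* repeats no vertex. An interior occurrence of a vertex on a walk is a *collider* if both incident edges are into it, and a *non-collider* otherwise. A *collider walk* has no non-colliders, so a single edge qualifies. We use the following observation several times.

> (†) If a walk leaves $V$ along an edge out of $V$, it continues as a directed walk until it reaches a collider or its last vertex.

A walk is *$(\mathbf N,\mathbf T)$-open* if none of its non-colliders lies in $\mathbf N$ and all of its colliders are ancestors of $\mathbf T$. We abbreviate $(\mathbf C,\mathbf C)$-open to *$\mathbf C$-open*. A $\mathbf C$-open path with endpoints outside $\mathbf C$ is *m-connecting* given $\mathbf C$, or *d-connecting* if the graph is a DAG.

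**Lemma 1.** *In a graph without directed cycles, a shortest $(\mathbf N,\mathbf T)$-open walk between two distinct vertices is a path.*

*Proof.* Suppose $V$ occurs twice, and remove the stretch between the two occurrences. We claim that the shorter walk is open. Only the merged occurrence of $V$ needs checking, and only if it is interior.

If it is a non-collider, so was one of the two occurrences, and $V\notin\mathbf N$. If it is a collider, then either the first occurrence was a collider or the removed stretch began with an edge out of $V$. In the latter case (†) makes $V$ an ancestor of a collider on the stretch, since there is no directed cycle. Either way, $V$ is an ancestor of $\mathbf T$. □

An *inducing walk* between $A,B\in\mathbf O$, possibly equal, is an $(\mathbf O,\{A,B\})$-open walk between them in $\mathcal G$. If it is a path, it is an inducing path relative to $\mathbf L$ in the usual sense. The *causal MAG* $\mathcal M$ has vertex set $\mathbf O$ and one edge for each pair joined by such a path. The edge between $A$ and $B$ has a tail at $A$ if $A\in\mathrm{An}_{\mathcal G}(B)$, and an arrowhead otherwise.

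In general, a *MAG* has no loops, parallel edges or directed cycles, and no bi-directed edge between a vertex and one of its ancestors. It is also *maximal*: two vertices are adjacent whenever they are joined by a collider path on which each interior vertex is an ancestor of an endpoint. Two MAGs are *Markov equivalent* if they have the same m-separations. We take as known that $\mathcal M$ is a MAG and that Markov equivalent MAGs have the same adjacencies (Richardson and Spirtes 2002).

Fix a set $\mathfrak M$ of Markov equivalent MAGs that contains $\mathcal M$. Let $\mathcal P$ have their common adjacencies. At each end of an edge, $\mathcal P$ shows the mark shared by all members of $\mathfrak M$, or a circle if they disagree. When $\mathfrak M$ is the whole equivalence class, $\mathcal P$ is the *causal PAG*. When $\mathfrak M=\{\mathcal M\}$, it is the causal MAG.

## 3 SURGERY ON INDUCING WALKS

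A directed edge of $\mathcal M$ may conceal an inducing walk with arrowheads at both ends. The following graph retains this information.

**Definition 1.** The graph $\mathcal K$ has vertex set $\mathbf O$. It has an edge between $A$ and $B$ with a given pair of marks whenever some inducing walk between $A$ and $B$ has those marks at its ends. The graph $\mathcal K_{\underline{\mathbf D}\overline{\mathbf U}}$ is obtained by deleting the edges out of $\mathbf D$ and the edges into $\mathbf U$.

**Lemma 2.** *The graph $\mathcal K$ has no edge with two tails and no directed cycle. Moreover:*

*(a) Distinct vertices joined by an edge $e$ of $\mathcal K$ are adjacent in $\mathcal M$, and their edge in $\mathcal M$ has a tail wherever $e$ does.*

*(b) Vertices joined by an edge $f$ of $\mathcal M$ are joined by an edge of $\mathcal K$ that has an arrowhead wherever $f$ does.*

*(c) If $\langle A,V,B\rangle$ is a collider walk in $\mathcal K$ and $V\in\mathrm{An}_{\mathcal G}(\{A,B\})$, then $\mathcal K$ has an edge between $A$ and $B$ with the same end marks as this walk.*

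*Proof.* Suppose an inducing walk from $A$ to $B$ is out of $A$. By (†), it begins with a directed walk to $B$ or to a collider. By acyclicity, such a collider is not an ancestor of $A$, so it is an ancestor of $B$. Hence $A$ is a proper ancestor of $B$ in $\mathcal G$. This proves the first sentence and, with Lemma 1, part (a).

For (b), the inducing path behind $f$ gives an edge of $\mathcal K$. By (a), that edge has no tail where $f$ has an arrowhead.

For (c), concatenate the two inducing walks. The junction $V$ is a collider, and every collider lies in $\mathrm{An}_{\mathcal G}(\{A,V,B\})=\mathrm{An}_{\mathcal G}(\{A,B\})$. So the concatenation is an inducing walk. □

In the next two lemmas, $\mathbf D,\mathbf U\subseteq\mathbf O$ are disjoint and $\mathbf C\subseteq\mathbf O$. We write $\mathcal G'=\mathcal G_{\underline{\mathbf D}\overline{\mathbf U}}$ and $\mathcal K'=\mathcal K_{\underline{\mathbf D}\overline{\mathbf U}}$.

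**Lemma 3.** *We have $\mathrm{An}_{\mathcal G'}(\mathbf C)\cap\mathbf O\subseteq\mathrm{An}_{\mathcal K'}(\mathbf C)$. Observed vertices that are d-connected given $\mathbf C$ in $\mathcal G'$ are joined by a $\mathbf C$-open walk in $\mathcal K'$.*

*Proof.* Take a walk in $\mathcal G'$ whose endpoints and colliders are observed, and cut it at every observed vertex. The pieces have latent interiors and no colliders, so they are inducing walks. None is out of $\mathbf D$ or into $\mathbf U$. They therefore give a walk in $\mathcal K'$ with the same marks at the observed vertices. Applied to directed paths, this proves the inclusion.

Now take a d-connecting path. At each collider outside $\mathbf C$, insert a trip along a shortest directed path to $\mathbf C$ in $\mathcal G'$ and back. The resulting walk has all its colliders in $\mathbf C$ and all its non-colliders outside $\mathbf C$. Cutting it gives the required walk. □

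**Lemma 4.** *A shortest $\mathbf C$-open walk $p$ between two distinct vertices in $\mathcal K'$ is a path. Its vertices form a path in $\mathcal M$ with the same colliders.*

*Proof.* By Lemma 1, $p$ is a path. By Lemma 2(a), its vertices form a path in $\mathcal M$, and its non-colliders remain non-colliders there.

Suppose a collider $V$ of $p$, with neighbors $A$ and $B$, becomes a non-collider in $\mathcal M$. Then $V\in\mathrm{An}_{\mathcal G}(\{A,B\})$, and Lemma 2(c) replaces the two edges at $V$ by one. The marks at $A$ and $B$ are unchanged. Hence the new edge belongs to $\mathcal K'$ and the shorter walk is $\mathbf C$-open, a contradiction. □

Directed edges of $\mathcal K$ belong to $\mathcal M$. So Lemma 4, with $\mathbf D=\mathbf U=\emptyset$, has the following consequence.

> (‡) Distinct vertices outside $\mathbf C$ that are joined by a $\mathbf C$-open walk in $\mathcal K$ are m-connected given $\mathbf C$ in $\mathcal M$.

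## 4 THE DO-CALCULUS FOR PAGs

The next two definitions are those of Zhang (2007).

**Definition 2 (Manipulation).** An edge $A\to B$ of $\mathcal P$ is *definitely visible* if some vertex $R$ not adjacent to $B$ is joined to $A$ in $\mathcal P$ by a collider path that is into $A$ and whose interior vertices, if any, are parents of $B$.

The graph $\mathcal P_{\underline{\mathbf D}\overline{\mathbf U}}$ is formed in two steps. The *lower manipulation* deletes the definitely visible edges out of $\mathbf D$ and makes the other edges out of $\mathbf D$ bi-directed. The *upper manipulation* then deletes the edges into $\mathbf U$.

**Definition 3 (Definite m-separation).** Let $\mathcal Q$ be a graph with tails, arrowheads and circles. An interior vertex of a path is a *definite collider* if both marks at it are arrowheads. It is a *definite non-collider* if one of these marks is a tail, or if both are circles and its two neighbors on the path are non-adjacent in $\mathcal Q$.

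The set $\mathrm{PossAn}_{\mathcal Q}(\mathbf C)$ consists of $\mathbf C$ and the vertices that have a path to $\mathbf C$ with no arrowhead pointing backward. A path with endpoints outside $\mathbf C$ is *possibly m-connecting* given $\mathbf C$ if its definite non-colliders lie outside $\mathbf C$ and its definite colliders lie in $\mathrm{PossAn}_{\mathcal Q}(\mathbf C)$. Two sets are *definitely m-separated* by $\mathbf C$ if no such path joins them.

One lemma deals with both visible edges and circles.

**Lemma 5.** *Let $q$ be a collider walk in $\mathcal K$ from $A$ to $B\neq A$. Suppose there is $\mathcal M^*\in\mathfrak M$ in which every interior vertex of $q$ is a parent of $B$. Then:*

*(a) $A$ and $B$ are adjacent in $\mathcal P$.*

*(b) If $q$ is into $A$, then $\mathcal P$ has no definitely visible edge $A\to B$.*

*Proof.* (a) Starting $q$ at the last occurrence of $A$, we may assume that $A$ is not interior. Nor is $B$, which is not its own parent. So all interior vertices lie in

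$$\mathbf S=\mathrm{An}_{\mathcal M^*}(\{A,B\})\setminus\{A,B\},$$

and $q$ is $\mathbf S$-open. By (‡), $A$ and $B$ are m-connected given $\mathbf S$ in $\mathcal M$, and hence in $\mathcal M^*$.

On a connecting path in $\mathcal M^*$, every collider is an ancestor of $\mathbf S$, and thus of $\{A,B\}$. By (†), any non-collider would also be an ancestor of $\{A,B\}$, so it would lie in $\mathbf S$ and block the path. The path is therefore a collider path, and maximality of $\mathcal M^*$ makes $A$ and $B$ adjacent.

(b) Suppose a path $r$ from $R$ to $A$ witnesses that $A\to B$ is definitely visible. The first edge of $r$ is into a parent of $B$, so $R\ne B$. The arrowheads of $r$ occur in $\mathcal M$, so Lemma 2(b) gives a collider path in $\mathcal K$ on the same vertices that is into $A$.

Appending $q$ gives a collider walk from $R$ to $B$. All its interior vertices are parents of $B$ in $\mathcal M^*$, because directed edges of $\mathcal P$ belong to $\mathcal M^*$. By (a), $R$ and $B$ are adjacent, a contradiction. □

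**Lemma 6.** *For disjoint $\mathbf D,\mathbf U\subseteq\mathbf O$, let $\mathcal K'=\mathcal K_{\underline{\mathbf D}\overline{\mathbf U}}$ and $\mathcal P'=\mathcal P_{\underline{\mathbf D}\overline{\mathbf U}}$. Distinct vertices joined by an edge $e$ of $\mathcal K'$ are adjacent in $\mathcal P'$, and their edge in $\mathcal P'$ has no arrowhead where $e$ has a tail. In particular, $\mathrm{An}_{\mathcal K'}(\mathbf C)\subseteq\mathrm{PossAn}_{\mathcal P'}(\mathbf C)$ for every $\mathbf C\subseteq\mathbf O$.*

*Proof.* By Lemma 2(a), $\mathcal P$ has an edge $f$ with the same endpoints and with no arrowhead where $e$ has a tail. The edge $e$ is into each of its endpoints in $\mathbf D$. So the lower manipulation does not delete $f$, by Lemma 5(b) with $q=e$, and it adds no arrowhead where $e$ has a tail. Since $e$ has a tail at each of its endpoints in $\mathbf U$, the upper manipulation does not delete $f$ either. □

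We can now prove the main result. For the causal PAG it is Theorem 2 of Zhang (2007), and for the causal MAG it is Theorem 1 of that paper.

**Theorem 1 (Zhang's do-calculus).** *Let $\mathcal G$ and $\mathcal P$ be as in Section 2. Let $\mathbf X,\mathbf Y,\mathbf Z,\mathbf W\subseteq\mathbf O$ be disjoint, and put $\mathbf Z'=\mathbf Z\setminus\mathrm{PossAn}_{\mathcal P_{\overline{\mathbf X}}}(\mathbf W)$.*

1. *If $\mathbf X\cup\mathbf W$ definitely m-separates $\mathbf Y$ and $\mathbf Z$ in $\mathcal P_{\overline{\mathbf X}}$, then (R1) holds.*
2. *If it does so in $\mathcal P_{\underline{\mathbf Z}\overline{\mathbf X}}$, then (R2) holds.*
3. *If it does so in $\mathcal P_{\overline{\mathbf X\cup\mathbf Z'}}$, then (R3) holds.*

*Proof.* Put $\mathbf C=\mathbf X\cup\mathbf W$. For the three rules, let $(\mathbf D,\mathbf U)$ be $(\emptyset,\mathbf X)$, $(\mathbf Z,\mathbf X)$ and $(\emptyset,\mathbf X\cup\mathbf Z')$, respectively. Let $\mathcal G',\mathcal K',\mathcal P'$ be the corresponding manipulated graphs. Lemmas 3 and 6 give

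$$\mathrm{An}_{\mathcal G_{\overline{\mathbf X}}}(\mathbf W)\cap\mathbf O\ \subseteq\ \mathrm{An}_{\mathcal K_{\overline{\mathbf X}}}(\mathbf W)\ \subseteq\ \mathrm{PossAn}_{\mathcal P_{\overline{\mathbf X}}}(\mathbf W).\tag{1}$$

Thus $\mathbf Z'\subseteq\mathbf Z_{\mathcal G}$, and for each rule the graph in Proposition 1 is a subgraph of $\mathcal G'$. Deleting edges preserves d-separation, so it suffices to show that $\mathbf C$ d-separates $\mathbf Y$ and $\mathbf Z$ in $\mathcal G'$.

Suppose it does not. By Lemma 3, a vertex of $\mathbf Z$ and a vertex of $\mathbf Y$ are joined by a $\mathbf C$-open walk in $\mathcal K'$. Let $p$ be a shortest one. By Lemmas 4 and 6, its vertices form a path $p'$ in $\mathcal P'$. We show that $p'$ is possibly m-connecting given $\mathbf C$, contrary to the hypothesis.

By Lemma 6, a definite collider of $p'$ is a collider of $p$. It therefore lies in $\mathrm{An}_{\mathcal K'}(\mathbf C)\subseteq\mathrm{PossAn}_{\mathcal P'}(\mathbf C)$.

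Suppose that $V\in\mathbf C$ is a definite non-collider of $p'$, and let $q=\langle A,V,B\rangle$ be the part of $p$ around $V$. Since $p$ is open, $V$ is a collider of $p$. No edge of $\mathcal K'$ is into $\mathbf X$, so $V\in\mathbf W$. By Lemma 4, $V$ is also a collider on the corresponding path in $\mathcal M$, so neither mark at $V$ is a tail in $\mathcal P$ or in $\mathcal P'$. Hence both marks are circles, in $\mathcal P'$ and so in $\mathcal P$, and $A$ and $B$ are non-adjacent in $\mathcal P'$.

The circles mean that some member of $\mathfrak M$ contains $V\to B$, and some member contains $V\to A$. So Lemma 5 applies both to $q$ and to its reverse. By part (a), $A$ and $B$ are adjacent in $\mathcal P$. By part (b), their edge survives the lower manipulation, because $q$ is into each of its endpoints in $\mathbf D$.

The upper manipulation must therefore delete this edge, so one of its endpoints, say $A$, lies in $\mathbf U$. Then $p$ contains $A\to V$. Being an endpoint or a non-collider of $p$, the vertex $A$ is not in $\mathbf X$. Being a parent of $V\in\mathbf W$ in $\mathcal K'\subseteq\mathcal K_{\overline{\mathbf X}}$, it is not in $\mathbf Z'$, by (1). This contradicts $\mathbf U\subseteq\mathbf X\cup\mathbf Z'$. □

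## 5 ILLUSTRATION

The first example shows why we take a shortest walk. Let $\mathcal G$ consist of $Z\to W\to Y$ and $W\leftarrow L\to Y$, with $L$ latent. The path $Z\to W\leftarrow L\to Y$ is d-connecting given $W$, and yields $Z\to W\leftrightarrow Y$ in $\mathcal K$. In $\mathcal M$ the same vertices form $Z\to W\to Y$, which $W$ blocks. Lemma 2(c) supplies the edge $Z\to Y$, which is open in both graphs.

The second example shows why adjacency must be checked after manipulation. Let $\mathcal G$ consist of $R\to Z\to Y$ and $Z\leftarrow L_1\to W\leftarrow L_2\to Y$, with $L_1$ and $L_2$ latent. In the PAG, $Z\to Y$ is definitely visible. Lower manipulation at $Z$ deletes this edge and leaves the neighbors of $W$ non-adjacent. If both marks at $W$ were circles, $W$ would become a definite non-collider, and rule 2 would apply given $W$ although Pearl's rule 2 does not. Lemma 5(b), applied to $Z\leftrightarrow W\leftrightarrow Y$, excludes this.

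## 6 CONCLUSION

The soundness of Zhang's calculus comes down to one operation: two inducing walks that collide at an ancestor of one of their outer endpoints can be merged without changing their outer marks. Pearl's surgeries depend only on those marks, so merging is compatible with them.

The proof never requires $\mathfrak M$ to be a whole equivalence class. It therefore also covers classes narrowed by correct background knowledge, a setting studied by Venkateswaran and Perković (2024) and by Chen and Mooij (2026). We have not addressed completeness or selection bias, and we leave open whether the stronger calculi mentioned in Section 1 admit equally short soundness proofs.
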